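# Word-by-Word Author Obfuscation with Secret Substitution Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised differential privacy is usually applied to text by replacing each word at random. The original aim was a guarantee, in the Word Mover's Distance, that does not depend on the length of the document. No fixed replacement rule achieves this unless it ignores its input. In this paper we show that the obstacle disappears when the rule is drawn at random, before the document is seen, and kept secret. First, secret tables are universal: every document-level private mechanism can be approximated arbitrarily well by word-by-word substitution and a public decoder, with the same pure privacy parameter at every length. Second, for tables whose output is read directly as text, we determine the least possible distortion on every finite metric vocabulary. The answer is tight up to a polylogarithmic factor in general, and up to absolute constants for large $\epsilon$.

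**Keywords:** generalised differential privacy, author obfuscation, word mover's distance, randomised encodings

## 1 Introduction

A classifier can often identify the author of a text from its word frequencies, and its accuracy improves as the text gets longer. Fernandes, Dras and McIver [1] proposed a defence based on generalised differential privacy [2]. They ask that a mechanism $K$ satisfy

$$K(x)(Z)\le e^{\epsilon d_W(x,x')}K(x')(Z) \tag{1}$$

for all documents $x,x'$ and all sets of outputs $Z$. Here $d_W$ is the Word Mover's Distance. It depends only on relative word frequencies, so (1) promises the same protection to a book as to a paragraph.

Their mechanism perturbs each word independently and releases the resulting bag of words. The proof of [1, Theorem 4] drops the normalising factor $1/n$ in $d_W$, and the parameter it actually gives for $n$ words is $n\epsilon$, as their later paper [3] states. Word-by-word replacement has since become a standard method [4], and the growth of its privacy cost with length is regarded as one of its basic limits [5]. Imola, Roy Chowdhury and Chaudhuri [6] reduced the growth to roughly $\sqrt n$ under approximate privacy. No analysis can remove it, because a long enough output reveals the distribution from which its words were drawn.

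In this paper we show that word-by-word replacement does achieve (1), at all lengths simultaneously, if the replacement rule is a random secret. We prove two main results.

- With a public decoder, word-by-word mechanisms approximate *exactly* the mechanisms that satisfy (1), with no loss in $\epsilon$ (Theorem 1).
- Without a decoder, each word must stay close to its replacement. We find the least possible distortion for every vocabulary, up to a polylogarithmic factor, and give an efficient mechanism attaining our bound (Theorem 2).

## 2 Problem Description

### 2.1 Model

We consider an author who draws a substitution table once, before writing anything. The table assigns to each word a distribution over replacements. Every word she writes is replaced independently using this table, and the replacements are released as a bag. The obfuscator has no memory and never sees two words together.

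The adversary knows how the table was generated, but not which table was drawn. His prior knowledge and computing power are unrestricted. As in [1], word order is discarded and real-valued random variables are sampled exactly.

### 2.2 Application of Secret Randomness

A long output reveals the author's word distribution multiplied by the table. The randomness of the table therefore has to protect the author on its own. The difficulty is that every table must be non-negative and normalised, while (1) must hold even for very unlikely outputs.

Randomised perturbation matrices were used by Agrawal and Haritsa [7], and secret per-user noise levels by Takbiri et al. [8], for different privacy notions. Shared secret randomness is also the basis of private simultaneous messages [9]. Our proof of Theorem 1 uses the affine randomised encodings of Ishai and Kushilevitz [10] and Applebaum, Ishai and Kushilevitz [11]. It also uses the known idea of obtaining pure privacy by mixing in data-independent outputs (see [12]). The additional step is to carry this out within a single table, for every document length at once.

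## 3 Preliminaries

Let $(\mathcal V,d)$ be a metric space of $N\ge2$ words, with diameter $D$ and least non-zero distance $d_{\min}$. We write $\mathbb P(\mathcal Z)$ for the distributions on a finite set $\mathcal Z$, $\delta_u$ for the point mass at $u$, and $\mathrm{TV}$ for total variation distance. Logarithms are natural and $\epsilon>0$.

A *document* $x$ is a non-empty finite bag of words. It has length $|x|$ and relative frequencies $\mu_x\in\mathbb P(\mathcal V)$. The document $jx$ consists of $j$ copies of $x$.

**Definition 1 (Word Mover's Distance).** For $\mu,\mu'\in\mathbb P(\mathcal V)$, let $d_W(\mu,\mu')$ be the minimum of $\mathbb E\,d(X,X')$ over couplings of $X\sim\mu$ and $X'\sim\mu'$. For documents, $d_W(x,x')=d_W(\mu_x,\mu_{x'})$.

Following [1], a mechanism is *$\epsilon$-document-indistinguishable* if it satisfies (1) for all pairs of documents.

**Definition 2 (Secret Table).** A *table* is a map $T:\mathcal V\to\mathbb P(\mathcal Z)$. We write $\mu T=\sum_u\mu(u)T(u)$, and call $T$ *constant* if all its rows $T(u)$ agree. A *secret table* is a random table. The mechanism $T^*$ draws $T$ once, replaces each word $u$ of its input by an independent sample from $T(u)$, and outputs the bag of samples.

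**Definition 3 (Private Table).** A secret table $T$ is *$\epsilon$-private* if $T^*$ satisfies (1) for every $n\ge1$ and all documents $x,x'$ of length $n$.

By the Birkhoff–von Neumann theorem, documents of equal length have an optimal transport plan that moves whole words [1, Theorem 3]. It therefore suffices to check that changing one word $u$ to $u'$ multiplies each output probability by at most

$$e^{\epsilon d(u,u')/n}. \tag{2}$$

A non-random table that is $\epsilon$-private must be constant. Otherwise some documents $u^n$ and $u'^n$, whose distance does not depend on $n$, could be distinguished with error tending to zero.

## 4 Privacy Using Secret Tables

### 4.1 Authors and Documents of Unequal Length

Our first observation is that Definition 3 also protects word distributions.

**Lemma 1.** *Let $T$ be $\epsilon$-private and let $m\ge1$. Draw $m$ independent words from $\mu$ and pass them through one draw of $T$. The probability of any event concerning the output sequence changes by a factor of at most $e^{\epsilon d_W(\mu,\mu')}$ when $\mu$ is replaced by $\mu'$.*

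*Proof.* For $n\ge m$, draw $n$ independent pairs $(X_i,X_i')$ from an optimal coupling, forming two documents. The required sequences are obtained by applying $T^*$ and drawing $m$ output words without replacement. Given the pairs, the probabilities of an event are within a factor $\exp(\frac\epsilon n\sum_i d(X_i,X_i'))$. Let $n\to\infty$ and apply the law of large numbers. ∎

Thus the resampling step of [1], followed by $T^*$, is $\epsilon$-document-indistinguishable for inputs of arbitrary lengths, however long the output. Similarly, an author modelled as a source of independent words can publish unlimited text under one table.

### 4.2 Extension to All Document-Indistinguishable Mechanisms

We can now state the first main theorem.

**Theorem 1 (Universality).** *For a mechanism $M$ from documents to a finite set $O$, the following are equivalent.*

1. *$M$ is $\epsilon$-document-indistinguishable.*
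2. *For every $\eta>0$ there are a finite alphabet $\mathcal Z$, an $\epsilon$-private secret table $T:\mathcal V\to\mathbb P(\mathcal Z)$, a function $g$ from bags over $\mathcal Z$ to $O$, and an integer $n_1$, such that*
$$\mathrm{TV}\big(g(T^*(jx)),\,M(x)\big)\le\eta\qquad\text{whenever } j|x|\ge n_1 .$$

The decoder $g$ does not know which table was drawn. Long documents need no repetition, and privacy holds at every length. The theorem is qualitative: we give no useful bounds on $|\mathcal Z|$ or $n_1$.

**Example.** A table acts linearly on frequencies, yet it can reveal a non-linear statistic and almost nothing else. Let $p$ and $q$ be the frequencies of "press" and "president". For secret numbers $a$ and $b$, the quantities

$$p+a,\qquad q+b,\qquad bp+aq+ab$$

are affine in the frequencies. After rescaling, they can be the output frequencies of three symbols. The product of the first two, minus the third, is $pq$. If $a$ and $b$ are uniform on a wide interval, the first two are nearly independent of the document, and together with $pq$ they determine the third.

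**Proof Sketch.** We approximate a sampler for $M$ by a random polynomial in $\mu_x$, and reduce its degree to one by masking as in the example. This gives a table that leaks only $M(x)$, up to a small error in total variation. Such an error is not enough for (2), which requires pointwise control of order $1/n$. We therefore first replace a small fraction of the words by samples from a secret, smoothly distributed source. The effect of the error is then dominated by $1/n$ times one small mixture of constant tables, the same for all large $n$, which we add. The full proof is in Appendix A.

## 5 Privacy Mechanism

We now require the output to be usable without decoding.

### 5.1 Optimal Distortion

For a secret table with $\mathcal Z=\mathcal V$, define

$$\mathrm{dist}(T)=\max_u\ \mathbb E\sum_z T(u)(z)\,d(u,z).$$

This is also the largest expected Word Mover's Distance between a document and its obfuscation. Let $\mathrm{opt}(\epsilon)$ be its infimum over $\epsilon$-private secret tables.

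A set $S\subseteq\mathcal V$ is *$r$-separated* if its pairwise distances exceed $r$. When $|S|\ge2$, let $\rho_S(v)$ be the distance from $v\in S$ to the nearest other point of $S$. Define

$$\Phi(r)=\max_{S}\ \sum_{v\in S}\frac1{\rho_S(v)},$$

where $S$ ranges over the $r$-separated sets with at least two points. If there are none, put $\Phi(r)=0$.

**Theorem 2.** *Let $L=\log(2+\epsilon D)$. There are absolute constants $c,C>0$ such that, for every vocabulary and every $\epsilon$,*

$$c\,\inf_{r>0}\Big(r+\frac{D\,\Phi(r)}{\epsilon}\Big)\ \le\ \mathrm{opt}(\epsilon)\ \le\ C\,\inf_{r>0}\Big(r+\frac{L^3D\,\Phi(r)}{\epsilon}\Big).$$

*Moreover, let $\sigma=\sum_{v\in\mathcal V}D/\rho_{\mathcal V}(v)$. If $\epsilon D\ge\sigma^4$, then*

$$c\,\frac{\sigma L^2}{\epsilon}\ \le\ \mathrm{opt}(\epsilon)\ \le\ C\,\frac{\sigma L^2}{\epsilon}.$$

For example, fix $k$ and let $\mathcal V$ be a sufficiently fine grid in $[0,1]^k$. At the relevant scales $\Phi(r)$ has order $r^{-k-1}$, so $\mathrm{opt}(\epsilon)$ is $\epsilon^{-1/(k+2)}$ up to logarithmic factors.

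A mechanism that reads the whole document can do better here. Rounding words to an $r$-net, and masses to multiples of $1/\lceil r^{-k-1}\rceil$, gives an $O(r)$-net of $\mathbb P(\mathcal V)$ with $\exp(O(r^{-k}\log(1/r)))$ elements. The exponential mechanism [13] on this net has error $O((\log\epsilon/\epsilon)^{1/(k+1)})$ for the best $r$. By Theorem 1, a table with a decoder attains that rate too. The change of exponent is therefore the price of dispensing with the decoder.

The lower bounds follow from the next lemma. Its idea is that even a document repeating a single word must send decoys to every part of the vocabulary.

**Lemma 2.** *Let $T$ be $\epsilon$-private with $\mathrm{dist}(T)\le\omega$, where $\omega>0$. Every $36\omega$-separated set $S$ with $|S|\ge2$ satisfies*

$$\sum_{v\in S}\frac{\log^2\big(\rho_S(v)/(12\omega)\big)}{\rho_S(v)}\le\frac{256\,\epsilon\,\omega}{D}.$$

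*Proof.* The balls $B_v=\{z:d(z,v)\le\rho_S(v)/4\}$ are disjoint. Fix two words at distance $D$. For each $v\in S$, one of them, say $o_v$, is at distance at least $D/2$ from $v$, and hence at least $D/4$ from $B_v$. Put $b_v=\mathbb E\,T(o_v)(B_v)$. The distortion bound for the two fixed words gives

$$b_v\le 4\omega/D<1/9,\qquad \sum_v b_v\le 8\omega/D. \tag{3}$$

Fix $v$, let $v'$ be its nearest neighbour in $S$, and write $\rho=\rho_S(v)$. Consider $n-1$ copies of $o_v$ together with either $v$ or $v'$. Let $A$ be the event that no output word lies in $B_v$.

With $v$ present, $A$ has probability at most $\mathbb E\,T(v)(\mathcal V\setminus B_v)\le4\omega/\rho$.

For the other document, note that $\mathbb E\,T(v')(B_v)\le 4\omega/(3\rho)<1/27$. By Markov's inequality, with probability at least $2/3$ the table satisfies both $T(o_v)(B_v)\le4b_v$ and $T(v')(B_v)\le1/2$. With $v'$ present, $A$ therefore has probability at least $\frac13(1-4b_v)^{n-1}\ge\frac13e^{-8b_v(n-1)}$.

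Writing $\ell=\log(\rho/(12\omega))>1$, privacy now gives

$$\ell\le\epsilon\rho/n+8b_v(n-1).$$

Taking $n=\lceil2\epsilon\rho/\ell\rceil$ yields $b_v\ge\ell^2/(32\epsilon\rho)$. Sum over $v$ and use (3). ∎

### 5.2 Dirichlet Pooling Mechanism

Our building block collects a few words into a pool and redraws them from a secret distribution.

Let $S$ be a finite set of labels and let $U\subseteq S$ be non-empty. Fix $t\ge1$, $\gamma\in(0,1)$ and an integer $a\ge\max(2,\,2\log(t/\gamma))$. Put $\alpha=200a|U|/t$. If $\alpha\ge1$, the secret table $\mathrm{Pool}(U,t)$ sends every label to one fixed element of $U$. Otherwise it takes one of two branches.

- **Reset**, with probability $\gamma$. Draw $\pi$ uniformly from $[0,1]$ and $\nu$ uniformly from $\mathbb P(U)$. Words in $U$ are always pooled. Other words are pooled with probability $\pi$.
- **Ordinary**, otherwise. For each $v\in U$ independently, let $(\pi_v,a_v)$ be $(1,a)$, $(\mathrm{Uniform}[0,1],a)$ or $(0,1)$, with probabilities proportional to $1,\gamma,\gamma$. Draw $\nu\sim\mathrm{Dirichlet}((a_v)_{v\in U})$. Each word is first pooled with probability $\alpha$. A remaining word $v\in U$ is then kept with probability $\pi_v$ and pooled otherwise.

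The branch, $\pi$, the pairs $(\pi_v,a_v)$ and $\nu$ form the secret. Pooled words are replaced by independent samples from $\nu$, and all other words are unchanged. Each word is therefore either kept or moved into $U$, and it is changed with probability at most $\alpha+3\gamma$.

**Lemma 3.** *Let $n\ge10t$. Suppose two documents of length $n$ over $S$ differ in one word, and both versions of that word lie in $U$. Then their output probabilities under $\mathrm{Pool}(U,t)$ are within a factor $e^{7t/n}$.*

The pool hides the change unless the output contains unusually few copies of some label. The two rare choices of $(\pi_v,a_v)$ give another explanation for such outputs, separately for each label. The proof is in Appendix B.

### 5.3 Mechanism for Document-Indistinguishability

Fix $r>0$ and a maximal $r$-separated set $S$, so that every word is within $r$ of $S$. If $|S|=1$, a constant table has distortion at most $r$, so assume $|S|\ge2$. Call $v\in S$ *isolated* if $\rho_S(v)>4r$, and define budgets

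$$e_v=\begin{cases}\epsilon\rho_S(v)/2&\text{if $v$ is isolated},\\ e_0:=\epsilon r/(4L)&\text{otherwise.}\end{cases}$$

Set $\gamma=e^{-L}$ and $a=\lceil4L\rceil$. Let $t_v$ be the largest power of two not exceeding $e_v/(20L)$.

> **Algorithm 1: Generating the secret table**
>
> 0. If $|S|>1/\gamma$, or some $e_v<20L$, return a constant table.
> 1. Start with the following labelling table. A word within $r$ of an isolated $v$ receives the label $v$. Any other word $u$ receives a non-isolated label $v$ with probability proportional to $e^{-2Ld(u,v)/r}$.
> 2. For $t=1,2,4,\dots,\max_v t_v$, in this order, let $U_t=\{v:t_v\le t\}$. If $U_t$ is non-empty, compose with an independent copy of $\mathrm{Pool}(U_t,t)$.
> 3. Compose with the table that replaces a label by a uniform element of $S$ with probability $\gamma$, and return the result.

**Theorem 3.** *The table of Algorithm 1 is $\epsilon$-private. Its distortion is at most $2r+CDL^2\sum_{v\in S}1/e_v$ for an absolute constant $C$.*

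*Proof.* Every $e_v$ is at most $\epsilon D/2$. If Step 0 applies, the stated bound exceeds $D$ and there is nothing to prove. Otherwise $1\le t_v\le1/\gamma$ for all $v$, so $a$ is large enough for Lemma 3.

*Privacy of labels.* Fix $n-1$ words of a document and an output bag. Let $p_v$ be the probability of that bag when the remaining word receives the label $v$ in Step 1. By Step 3 these probabilities are positive. We claim that

$$|\log(p_v/p_w)|\le\max(e_v,e_w)/n. \tag{4}$$

Let $t=\max(t_v,t_w)$. If $n<10t$, Step 3 bounds the ratio by $|S|/\gamma\le e^{2L}\le e^{20Lt/n}$.

If $n\ge10t$, run everything before $\mathrm{Pool}(U_t,t)$ with common randomness. Earlier stages move words only into subsets of $U_t$. The two documents therefore still differ in at most one word, and both versions of it lie in $U_t$. Lemma 3 applies, and the later stages are post-processing. Since $7\le20L$, this proves (4).

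*Privacy of words.* We check (2) for words $u,u'$. If both are within $r$ of the same isolated point, they receive the same label.

Suppose $u$ is within $r$ of an isolated $v$ and $u'$ is not. Then $d(u,u')\ge\rho_S(v)-2r\ge\rho_S(v)/2$, so $e_0\le e_v\le\epsilon d(u,u')$. The same reasoning applies to $u'$ if it has an isolated label. Hence (4) gives (2).

In the remaining case both words receive non-isolated labels. For $s\in[0,1]$, let $\phi_s$ be the distribution on these labels with

$$\phi_s(v)\propto\exp\Big(-\frac{2L}r\big((1-s)d(u,v)+s\,d(u',v)\big)\Big),$$

and let $\tilde\phi_s(v)\propto\phi_s(v)p_v$. By (4), $\mathrm{TV}(\phi_s,\tilde\phi_s)\le e_0/n$. The derivative of $\log\sum_v\phi_s(v)p_v$ is the difference between the means of $\frac{2L}{r}(d(u,v)-d(u',v))$ under $\tilde\phi_s$ and $\phi_s$. Its absolute value is at most

$$\frac{4L\,d(u,u')}{r}\cdot\frac{e_0}n=\frac{\epsilon\, d(u,u')}n.$$

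Integrating over $s$ gives (2).

*Distortion.* Step 1 moves a word further than $2r$ with probability at most $|S|e^{-2L}\le\gamma$. There are $O(L)$ pooling stages, and

$$\sum_t\frac{|U_t|}{t}\le2\sum_v\frac1{t_v}\le80L\sum_v\frac1{e_v}.$$

Also $\gamma\le\sum_v1/e_v$. Steps 2 and 3 therefore change the label with probability $O(L^2\sum_v1/e_v)$. Each of these exceptional events costs at most $D$. ∎

*Proof of Theorem 2.* The first upper bound follows from Theorem 3, since $1/e_v\le16L/(\epsilon\rho_S(v))$. For the second, let $r\to0$. Then $S=\mathcal V$, all points are isolated, and $D\sum_v1/e_v=2\sigma/\epsilon$.

For the first lower bound, Lemma 2 gives $36\omega+D\Phi(36\omega)/\epsilon\le292\omega$.

For the second, rescale so that $D=1$. Then $\epsilon\ge\sigma^4\ge16$. If $\omega\ge\epsilon^{-1/2}/36$, the bound holds because $\sigma L^2/\epsilon\le L^2\epsilon^{-3/4}=O(\epsilon^{-1/2})$. Otherwise $\rho_{\mathcal V}(v)\ge1/\sigma\ge\epsilon^{-1/4}>36\omega$ for every $v$. Lemma 2 then applies with $S=\mathcal V$, and each of its logarithms is at least $\frac14\log\epsilon$. ∎

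## Appendix A. Proofs Omitted from Section 4

To see that (2) implies (1) in Theorem 1, repeat two documents until they have a common length of at least $n_1$. Apply the privacy of $T$ and let $\eta\to0$.

For the converse, let $M$ be $\epsilon$-document-indistinguishable and write $\Delta=\mathbb P(\mathcal V)$. The law $M(x)$ depends only on $\mu_x$. It extends continuously to all $\mu\in\Delta$ with the same privacy inequality. Identify $O$ with $\{0,\dots,J\}$, and let $\xi$ be an independent uniform variable on $[-\frac14,\frac14]$.

The first lemma adapts the masking technique of [10, 11].

**Lemma 4.** *For every $\delta>0$ there are a finite alphabet $\mathcal Z$, a secret table $R:\mathcal V\to\mathbb P(\mathcal Z)$, a randomised map $\mathrm{Sim}$ from $O$ to points of $\mathbb P(\mathcal Z)$, and a polynomial $G$, such that for all $\mu\in\Delta$*

$$\mathrm{TV}\big(\mu R,\ \mathrm{Sim}(M(\mu))\big)\le\delta,\qquad \mathrm{TV}\big(G(\mu R),\ M(\mu)+\xi\big)\le\delta .$$

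*Here $\mu R$ is regarded as a random point of $\mathbb P(\mathcal Z)$.*

*Proof.* Let $F_j(\mu)=\Pr[M(\mu)<j]$ and let $X$ be uniform on $[0,1]$. Then $\sum_{j=1}^J\mathbf 1[X>F_j(\mu)]$ has law $M(\mu)$. For $\delta'>0$, this sum agrees with the continuous function

$$\sum_{j=1}^J\min\big(1,\ (X-F_j(\mu))_+/\delta'\big)$$

except with probability at most $J\delta'$. Approximate this function to within $\delta'$ on $\Delta\times[0,1]$ by a polynomial in $(\mu,X)$, and add $\xi$. We obtain a random polynomial $q(\mu)$, with bounded degree and coefficients, whose law is within $(J+2)\delta'$ of that of $M(\mu)+\xi$.

We now lower the degree. Let $q:\mathbb R^{\mathcal V}\to\mathbb R^m$ be any random polynomial map with bounded coefficients and degree at most $i$, where $i\ge2$. Draw $a$ uniformly from $[-A,A]^{\mathcal V}$. Substituting one variable at a time gives

$$q(\mu)=q(-a)+\sum_v(\mu(v)+a_v)\,q_v(\mu),$$

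where the $q_v$ have degree at most $i-1$ and coefficients bounded in terms of $A$. Draw independent $b_v$ uniformly from $[-B,B]^m$, and let $q'(\mu)$ consist of

$$w=\mu+a,\qquad s_v=q_v(\mu)+b_v\quad(v\in\mathcal V),\qquad z=q(-a)-\sum_v(\mu(v)+a_v)b_v .$$

Then $q'$ has bounded coefficients and degree at most $i-1$, and $q(\mu)=z+\sum_vw_vs_v$.

Choose $A$ large, and then $B$ large. Conditionally on $q$, the pair $(w,s)$ is arbitrarily close in total variation to uniform on the product of the boxes, uniformly in $\mu\in\Delta$. Moreover $z$ is a function of $q(\mu)$, $w$ and $s$. So the law of $q'(\mu)$ can be simulated from the value $q(\mu)$ with arbitrarily small error.

Repeating this step gives a random affine map $Y:\Delta\to[-B',B']^{m'}$, for some $B'$ and $m'$. The original value $q(\mu)$ is a fixed polynomial in $Y(\mu)$, and $Y(\mu)$ can be simulated from that value with arbitrarily small error. Put $\mathcal Z=\{0,\dots,m'\}$ and

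$$R(u)(j)=\frac{B'+Y_j(\delta_u)}{2B'm'}\qquad(1\le j\le m'),$$

with the remaining mass on $0$. Then $\mu R$ is a fixed injective affine image of $Y(\mu)$. Simulated points outside $\mathbb P(\mathcal Z)$ can be replaced by a fixed point without increasing the error. Taking all errors small enough proves the lemma. ∎

Next we smooth the input. Let $\lambda$ be the uniform probability measure on $\Delta$. Fix a smooth $\lambda$-density $f$, compactly supported in the relative interior of $\Delta$, and extend it by zero to the affine hull. For $h\in(0,1)$, consider the secret table

$$H(u)=(1-h)\delta_u+h\nu,\qquad\nu\sim f\,d\lambda .$$

The point $\mu H$ has $\lambda$-density

$$\kappa(\mu,\zeta)=h^{1-N}f\Big(\frac{\zeta-(1-h)\mu}{h}\Big).$$

We identify bags with count vectors, and write $\mathrm{Mult}_n(b\mid\zeta)$ for the multinomial probability, which is zero if $b$ has a negative entry.

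**Lemma 5.** *Let $x'$ be obtained from a document $x$ of length $n$ by changing one word $u$ to $u'$. Let $\partial$ denote differentiation in $\mu$ along $\delta_{u'}-\delta_u$. As $n\to\infty$, uniformly in $x$, $x'$ and the bag $b$ of length $n$,*

$$H^*(x)(b)=\int\big(\kappa(\mu_x,\zeta)+o(1)\big)\,\mathrm{Mult}_n(b\mid\zeta)\,d\lambda(\zeta),$$

$$n\big(H^*(x')(b)-H^*(x)(b)\big)=\int\big(\partial\kappa(\mu_x,\zeta)+o(1)\big)\,\mathrm{Mult}_n(b\mid\zeta)\,d\lambda(\zeta).$$

*Proof.* Let $\beta_m=\binom{m+N-1}{N-1}^{-1}$. This equals $\int\mathrm{Mult}_m(b\mid\zeta)\,d\lambda$ for every bag $b$ of length $m$. If $\varphi$ is continuous on the affine hull and supported in $\Delta$, then

$$\varphi_m(b):=\int\varphi(\zeta)\,\mathrm{Mult}_m(b\mid\zeta)\,d\lambda=\beta_m\big(\varphi(b/m)+o(1)\big). \tag{5}$$

Indeed, the normalised weight is the $\mathrm{Dirichlet}(b+1)$ density, whose mean squared distance from $b/m$ is $O(1/m)$. If $b$ has a negative entry, both $\varphi_m(b)$ and $\varphi(b/m)$ vanish. The estimate is uniform in $b$ and over bounded equicontinuous families of $\varphi$.

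Let $s$ be the random bag of words that $H$ does not redraw, and put $m=n-|s|$. Then $H^*(x)(b)=\mathbb E f_m(b-s)$. By Hoeffding's inequality, $\|s-(1-h)n\mu_x\|_\infty\le n^{2/3}$ outside an event of probability $o(n^{-N})=o(\beta_n/n)$. Outside that event, $m/n\to h$ and $\beta_m/\beta_n\to h^{1-N}$. Hence (5) gives

$$H^*(x)(b)=\beta_n\big(\kappa(\mu_x,b/n)+o(1)\big).$$

Applying (5) to $\kappa(\mu_x,\cdot)$ gives the first formula.

For the second, let $s$ be the bag of words not redrawn among the $n-1$ common words. Put $m=n-1-|s|$ and $c=b-s$. The two laws agree when the changed word is redrawn, so

$$H^*(x')(b)-H^*(x)(b)=(1-h)\,\mathbb E\big[f_m(c-\delta_{u'})-f_m(c-\delta_u)\big].$$

The derivative of $\mathrm{Mult}_{m+1}(c\mid\cdot)$ along $\delta_{u'}-\delta_u$ is

$$(m+1)\big(\mathrm{Mult}_m(c-\delta_{u'}\mid\cdot)-\mathrm{Mult}_m(c-\delta_u\mid\cdot)\big).$$

Let $f'$ be the derivative of $f$ in the same direction. By integration by parts, the expression inside the expectation equals $-(f')_{m+1}(c)/(m+1)$. The previous argument now applies, because

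$$\partial\kappa(\mu,\zeta)=-\frac{1-h}{h}\,h^{1-N}f'\Big(\frac{\zeta-(1-h)\mu}{h}\Big). \qquad ∎$$

*Proof of Theorem 1.* Assume $\eta<1$. Put $\gamma=\eta/8$ and choose $h$ with $\epsilon hD\le\eta/4$. Define

$$C_0=\sup\kappa+\frac{\sup|\partial\kappa|}{\epsilon d_{\min}},$$

where the second supremum also ranges over $u,u'$. This constant does not depend on $R$. We may therefore apply Lemma 4 with $\delta\le\min(\eta/4,\ \gamma/(2C_0))$.

*Construction.* Let $P_\zeta$ be the law of $\zeta R$ and $Q_\zeta$ the law of $\mathrm{Sim}(M(\zeta))$. Define two measures on $\mathbb P(\mathcal Z)$ by

$$\bar P=\int P_\zeta\,d\lambda(\zeta),\qquad \mathcal E=\int|P_\zeta-Q_\zeta|\,d\lambda(\zeta).$$

The measure $\Gamma=\gamma\bar P+C_0\mathcal E$ has mass at most $2\gamma$. Let $T_0$ be the normalised mixture of

- the composite of independent draws of $H$ and $R$, with weight $1$, and
- constant tables, with common row weighted according to $\Gamma$.

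*Privacy for long documents.* Fix an output bag $y$ of length $n$. For a measure $\Lambda$ on $\mathbb P(\mathcal Z)$, write $\Lambda[y]=\int\mathrm{Mult}_n(y\mid\pi)\,d\Lambda(\pi)$. Up to a fixed normalising constant, $T_0^*(x)(y)$ equals $p(x)+\Gamma[y]$, where

$$p(x)=\sum_bH^*(x)(b)\,R^*(b)(y).$$

Since $\sum_b\mathrm{Mult}_n(b\mid\zeta)R^*(b)(y)=P_\zeta[y]$, Lemma 5 gives, uniformly in $x,x',y$,

$$\begin{aligned}p(x)&=\int\kappa(\mu_x,\zeta)P_\zeta[y]\,d\lambda+o(1)\bar P[y],\\ n\big(p(x')-p(x)\big)&=\int\partial\kappa(\mu_x,\zeta)P_\zeta[y]\,d\lambda+o(1)\bar P[y].\end{aligned} \tag{6}$$

Now consider

$$\int\kappa(\mu,\zeta)Q_\zeta[y]\,d\lambda=\mathbb E_\nu\, Q_{(1-h)\mu+h\nu}[y].$$

This is an output probability of a mechanism that contracts $d_W$, applies $M$, and post-processes. Moving $\mu_x$ a small distance along $\delta_{u'}-\delta_u$ keeps it in $\Delta$, so the privacy of $M$ implies

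$$\Big|\int\partial\kappa(\mu_x,\zeta)Q_\zeta[y]\,d\lambda\Big|\le\epsilon\, d(u,u')\int\kappa(\mu_x,\zeta)Q_\zeta[y]\,d\lambda .$$

Replacing $Q$ by $P$ on both sides costs at most $\epsilon\, d(u,u')\,C_0\mathcal E[y]$. For all $n$ beyond some $n_0$, the error terms from (6) cost at most $\epsilon d_{\min}\gamma\bar P[y]$. Therefore

$$n\,|p(x')-p(x)|\le\epsilon\, d(u,u')\big(p(x)+\Gamma[y]\big),$$

which gives the bound (2) for $n\ge n_0$.

*Privacy for short documents.* Let $T$ be $T_0$ followed by the public table that keeps a symbol with probability $\tau$ and otherwise outputs a uniform symbol. This is post-processing, so the bound persists for $n\ge n_0$. At any length, changing one word now multiplies output probabilities by at most $1+\tau|\mathcal Z|/(1-\tau)$. Choose $\tau>0$ so that this is at most $e^{\epsilon d_{\min}/n_0}$. Then $T$ is $\epsilon$-private.

*Decoding.* With probability at least $1-2\gamma$, the composite of $H$ and $R$ is selected. Let $\zeta=(1-h)\mu_x+h\nu$. Given the table, the output frequencies have mean $\tau\,\zeta R+(1-\tau)\,\mathrm{Uniform}$, and each has variance at most $1/n$.

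The decoder inverts this public affine map, applies $G$, and rounds to the nearest element of $O$. Before rounding, its value differs from $G(\zeta R)$ by less than $1/4$ with probability $1-o(1)$, uniformly in the document and the table. By Lemma 4, the result can be coupled to equal $M(\zeta)$ except with probability $\delta+o(1)$. Finally, $d_W(\zeta,\mu_x)\le hD$, so $\mathrm{TV}(M(\zeta),M(\mu_x))\le\epsilon hD$.

The total error is at most $2\gamma+\delta+\epsilon hD+o(1)\le\frac34\eta+o(1)$. Since $\mu_{jx}=\mu_x$, the theorem follows. ∎

## Appendix B. Proofs Omitted from Section 5

*Proof of Lemma 3.* We may assume $\alpha<1$. Put $\theta=t/n\le1/10$, and align the two documents so that they differ in one position. Among the positions holding words outside $U$, let $I$ be the set of those that are pooled. Let $y$ be the bag of output words in $U$. The output is the same function of $(I,y)$ for both documents, so it suffices to compare the laws of $(I,y)$.

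The reset branch gives the same law for both documents. In the ordinary branch, let $K$ be the number of words pooled by the first coins, those of bias $\alpha$.

**Step 1: small pools.** Let $n_o$ be the number of positions holding words outside $U$. By Chernoff's bound and symmetry, the event $K<\alpha n/2$ contributes at most

$$e^{-\alpha n/8}\binom{n_o}{|I|}^{-1}$$

to the probability of $(I,y)$. In the reset branch, $|I|$ is uniform on $\{0,\dots,n_o\}$ and $y$ is uniform among the bags of its length. That branch therefore contributes at least

$$\gamma\,(n+1)^{-|U|}\binom{n_o}{|I|}^{-1}.$$

We have $\alpha n/8=25a|U|n/t$. Also $\log(n+1)\le(n/t)\log(t+1)\le an/t$, $\log(1/\gamma)\le a$ and $\theta\ge1/n$. Hence the first contribution is at most $\theta$ times the second.

It remains to prove a ratio of at most $e^{7\theta}$ in the ordinary branch, conditionally on any outcome of the first coins with $K\ge\alpha n/2$.

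**Step 2: reduction to one label.** If the changed word is pooled by its first coin, the conditional laws agree. Suppose it is not. Let $j_v$ count the copies of $v\in U$ that survive the first coins, and let $s_v\le j_v$ count those finally kept. Given all the $a_v$ and $s_v$, the Dirichlet–multinomial formula gives $y$ the probability

$$\prod_{v\in U}\binom{y_v-s_v+a_v-1}{a_v-1}\Bigg/\binom{m+\sum_va_v-1}{\sum_va_v-1},\qquad m=|y|-\sum_vs_v\ge K,$$

read as zero if some $s_v>y_v$. The pairs $(a_v,s_v)$ are independent. Under the three choices of $(\pi_v,a_v)$, the variable $s_v$ is respectively equal to $j_v$, uniform on $\{0,\dots,j_v\}$, or zero.

Keep $y$ fixed and regard its probability as a function of the vector $(j_v)$. The vectors of our two documents are each obtained by adding one to a coordinate of a common vector. We show that such an addition multiplies the function by a factor in $[1-3\theta,1+3\theta]$. This suffices, because $(1+3\theta)/(1-3\theta)\le e^{7\theta}$.

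Let $v$ be the coordinate concerned, increasing from $j$ to $j+1$. Fix $(a_{v'},s_{v'})$ for all $v'\ne v$, and set

$$m_0=|y|-\sum_{v'\ne v}s_{v'},\qquad q=\sum_{v'\ne v}a_{v'},\qquad R=q+a-1 .$$

Define $c(b)=\binom{b+a-1}{a-1}$ for $b\ge0$ and $c(b)=0$ for $b<0$, and put

$$\psi(s)=\binom{m_0-s+R}{R}^{-1},\qquad G(s)=c(y_v-s)\,\psi(s),\qquad G_0=\binom{m_0+q}{q}^{-1}.$$

Summing over the choices for $v$ gives a constant multiple of

$$F(j)=G(j)+\frac{\gamma}{j+1}\sum_{s=0}^jG(s)+\gamma G_0 .$$

We must show that $|F(j+1)-F(j)|\le3\theta F(j)$.

**Step 3: increments.** For $s\le j$ we have $m_0-s\ge K\ge100a|U|/\theta$, while $R\le a|U|$. Therefore

$$1\le\frac{\psi(s+1)}{\psi(s)}=1+\frac R{m_0-s}\le1+\frac\theta{100}. \tag{7}$$

Let $w=\lceil a/\theta\rceil$, so that $a\le w\le2a/\theta$. For $b\ge0$, the difference $c(b)-c(b-1)=c(b)\frac{a-1}{b+a-1}$ is non-decreasing in $b$, and is therefore at most $\theta\,c(\max(b,w))$. With $b=y_v-s\ge0$,

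$$G(s+1)-G(s)=c(b-1)\big(\psi(s+1)-\psi(s)\big)-\big(c(b)-c(b-1)\big)\psi(s).$$

This is a difference of two non-negative terms, each at most $\theta\,c(\max(b,w))\psi(s)$. Put $s_0=\min(j,y_v)$ and $B=c(w)\psi(s_0)$. For $s\le j$ we obtain

$$|G(s+1)-G(s)|\le\begin{cases}\theta G(s)&\text{if } s\le y_v-w,\\ \theta B&\text{if } y_v-w<s\le y_v,\\ 0&\text{if } s>y_v.\end{cases}$$

Uniform variables on $\{0,\dots,j\}$ and $\{0,\dots,j+1\}$ can be coupled so that the second exceeds the first by $0$ or $1$. Hence

$$|F(j+1)-F(j)|\le\theta F(j)+2\theta B\cdot\mathbf 1[j>y_v-w].$$

It remains to prove that $B\le F(j)$ when $j>y_v-w$.

**Step 4: the boundary term.** Suppose first that $y_v\ge5w$. The $w$ integers $s\in(y_v-5w,\ y_v-4w]$ all lie in $[0,j]$. For each of them,

$$c(y_v-s)\ge c(4w)\ge2^{a-1}c(w),\qquad \psi(s)\ge e^{-5w\theta/100}\psi(s_0)\ge e^{-a/10}\psi(s_0),$$

where the second estimate uses (7). Since $w/(j+1)\ge a/(\theta n)\ge2/t$, the middle term of $F(j)$ is at least

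$$\frac\gamma t\,2^ae^{-a/10}B\ \ge\ \frac\gamma t\,e^{a/2}B\ \ge\ B.$$

Suppose instead that $y_v<5w$, and put $m=m_0-s_0$. Then

$$\frac B{G_0}=c(w)\cdot\frac{\binom{m_0+q}q}{\binom{m+q}q}\cdot\frac{\binom{m+q}q}{\binom{m+R}R}\le c(w)\Big(1+\frac qm\Big)^{s_0}\Big(\frac Rm\Big)^{a-1}.$$

Here $c(w)\le(6e/\theta)^{a-1}$, $s_0<5w$ and $q/m\le R/m\le\theta/100$. Therefore

$$\frac B{G_0}\le\Big(\frac{6e}{100}\Big)^{a-1}e^{a/10}\le e^{-a/2}\le\gamma .$$

In both cases $B\le F(j)$, as required. ∎
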